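# Incremental Surrogate Optimization along a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

The scheme MISO minimizes a sum of $T$ functions by refreshing one surrogate at a time, with indices drawn independently and uniformly. We allow the indices to follow an arbitrary irreducible Markov chain, and we determine the best convex rate for every such chain, up to logarithmic factors. The relevant quantities are the largest hitting time $H$ and the standard deviation $\Lambda$ of the hitting times, which can be as small as about $\sqrt H$. First, we give a scheme that solves $\mu$-strongly convex problems in $\tilde O(H+\Lambda\sqrt{L/\mu})$ steps, with counterparts for convex and non-convex problems. Second, we prove a nearly matching lower bound for each chain and all randomized methods.

## 1. Introduction

Many optimization procedures replace a difficult objective by a sequence of simpler local models, called surrogates. Mairal (2013; 2015) adapted this idea to a sum of $T$ functions with the incremental scheme MISO. Its main guarantee (Mairal, 2013, Proposition 6.2) concerns majorant, $L$-strongly convex surrogates whose errors have $L$-Lipschitz gradients. From a point at distance $R$ of a solution, MISO reaches accuracy $\varepsilon$ in $O(TLR^2/\varepsilon)$ steps for convex objectives, and in $O(T(1+L/\mu)\log(LR^2/\varepsilon))$ steps for $\mu$-strongly convex ones. The indices must be independent and uniform.

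For such indices, the question is essentially settled. Accelerated incremental gradient methods replace $T(1+L/\mu)$ by $T+\sqrt{TL/\mu}$ (Lin et al., 2015; Allen-Zhu, 2017; Lan & Zhou, 2018; Song et al., 2020), and nearly matching lower bounds are known (Woodworth & Srebro, 2016).

Less is understood when the indices follow a Markov chain, as they do when a model is passed between neighbors in a network that holds the data. Stochastic gradient methods then pay for the mixing time, and their rates are sublinear in general (Duchi et al., 2012; Beznosikov et al., 2023). Hendrikx (2023) obtains accelerated linear rates, treating general graphs by letting the walk mix between updates. Closest to our work are the variant of SAG studied by Even (2023) and the extension of MISO by Powell & Lyu (2024). Their non-convex complexities are proportional to a maximal or an average hitting time, which is always at least of order $T$. To our knowledge, the quantity that replaces $\sqrt T$ for a general chain has not been identified.

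We show that this quantity is the standard deviation $\Lambda$ of the hitting times. Omitting logarithms, we establish:

- a bound of $H+\Lambda L(f(\theta_0)-f^\star)/\varepsilon^2$ steps for non-convex problems;
- bounds of $H+\Lambda\sqrt{LR^2/\varepsilon}$ and $H+\Lambda\sqrt{L/\mu}$ steps for convex and strongly convex problems;
- lower bounds showing that the last two cannot be improved, for any chain.

Independent uniform sampling has $H=T$ and $\Lambda=\sqrt{T-1}$. In that case we recover the optimal orders up to logarithms, for all the surrogates allowed by MISO. For random walks on tori of dimension at least three, we gain a power of $T$ over the earlier guarantees we know.

## 2. Basic Setting

Let $\Theta\subseteq\mathbb R^p$ be closed and convex. Let $P$ be an irreducible transition matrix on $\{1,\dots,T\}$, $T\ge2$, with stationary law $\pi$. It may be periodic or non-reversible. We minimize over $\Theta$ the function
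$$f(\theta)\triangleq\sum_{t=1}^T\pi_tf^t(\theta),$$
where the $f^t:\mathbb R^p\to\mathbb R$ are continuous and $f^\star\triangleq\inf_\Theta f$ is finite. The setting of MISO is $P_{st}=1/T$. We write $\pi_{\min}\triangleq\min_t\pi_t$ and
$$J\triangleq\lceil\log_2(1/\pi_{\min})\rceil,$$
so that $J=\lceil\log_2T\rceil$ when $\pi$ is uniform.

We use the surrogates of Mairal (2013), without their majorization requirement.

**Definition 2.1 (First-Order Surrogate).** *A function $g$ belongs to $\mathcal S_L(f^t,\kappa)$ if $h\triangleq g-f^t$ has an $L$-Lipschitz gradient, $h(\kappa)=0$ and $\nabla h(\kappa)=0$. It belongs to $\mathcal S_{L,\rho}(f^t,\kappa)$ if it is also $\rho$-strongly convex.*

The indices $\hat t_1,\hat t_2,\dots$ follow $P$ from an arbitrary initial state. At *step* $n$, a method may request surrogates of $f^{\hat t_n}$ only, near points of $\Theta$. Our schemes request at most two per step, and we measure their cost in steps.

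A *sweep* consists of following the chain until all states have been visited. Each scheme begins with a sweep that collects surrogates $g_0^t\in\mathcal S_L(f^t,\theta_0)$. We regard these as fixed, and set $\bar g_0\triangleq\sum_t\pi_tg_0^t$.

**Lemma 2.1 (Splitting).** *Define*
$$\ell^t\triangleq f^t-g_0^t+\tfrac L2\|\cdot\|_2^2,\qquad \ell\triangleq\sum_t\pi_t\ell^t,\qquad \psi\triangleq\bar g_0-\tfrac L2\|\cdot\|_2^2 .$$
*Then $f=\ell+\psi$, and:*

- *each $\ell^t$ is convex with a $2L$-Lipschitz gradient;*
- *for any $g\in\mathcal S_L(f^t,\kappa)$, we have $\nabla\ell^t(\kappa)=L\kappa+\nabla(g-g_0^t)(\kappa)$;*
- *$\psi$ is convex if the $g_0^t$ are $\rho$-strongly convex with $\rho\ge L$.*

One surrogate therefore provides one entry of the table $V(\kappa)\triangleq(\nabla\ell^t(\kappa))_{t=1}^T$. All our subproblems minimize $\psi$ plus an isotropic quadratic function. For proximal gradient surrogates, this is the usual proximal step. Proofs are deferred to the supplementary material.

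### 2.1. Averaging along the Chain

**Definition 2.2 (Hitting Time and Dispersion).** *Let $\tau(t,s)$ be the expected number of transitions needed to reach $s$ from $t$, with $\tau(s,s)=0$. Let $\tau^*$ be the same quantity for the reversed chain $P^*_{st}\triangleq\pi_tP_{ts}/\pi_s$. We set*
$$H\triangleq\max_{s,t}\tau(t,s),\qquad \Lambda^2\triangleq\max_s\max\Big\{\operatorname*{Var}_{t\sim\pi}\tau(t,s),\ \operatorname*{Var}_{t\sim\pi}\tau^*(t,s)\Big\}.$$

For a table of vectors $v=(v(t))_t$, write $\pi[v]\triangleq\sum_t\pi_tv(t)$ and $\|v\|_\pi^2\triangleq\sum_t\pi_t\|v(t)\|_2^2$. Products of tables are taken entrywise.

**Definition 2.3 (Window).** *Let $r\triangleq\lceil4\Lambda\rceil$. A window of size $q\in\{1,2,\dots\}$ is a stretch of $qr$ consecutive steps whose first state has law $\pi$. We identify it with its weights*
$$\omega(t)\triangleq\frac{\text{number of visits to }t}{qr\,\pi_t},$$
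*which satisfy $\mathbb E[\omega(t)]=1$.*

**Lemma 2.2 (Two Windows - Key Lemma).** *From any state, a window of size $q$ independent of the past can be obtained in at most $4qr$ expected steps. If $\omega,\omega'$ are independent windows of sizes $q,q'$, then every fixed table $v$ satisfies*
$$\mathbb E\big\|\pi[(\omega-1)v]\big\|_2^2\le\frac{\|v\|_\pi^2}{q},\qquad \mathbb E\big\|\pi[(\omega-1)(\omega'-1)v]\big\|_2^2\le\frac{\|v\|_\pi^2}{qq'}.$$

The second inequality is the source of our gains. The weights $\omega+\omega'-\omega\omega'$ vanish on unvisited states, and they estimate $\pi[v]$ without bias. When $q'=q$, their variance bound decays as $1/q^2$, against $1/q$ for an ordinary average.

### 2.2. Examples of Sampling Chains

For a reversible chain with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_T$, we have $\Lambda^2\le Ht_{\rm rel}$, where $t_{\rm rel}\triangleq1/(1-\lambda_2)$. If the chain is also transitive, then $\Lambda^2=\sum_{i\ge2}(1-\lambda_i)^{-2}$. Peres et al. (2017) showed that the square root of this sum is the order of the time needed for the paths of two independent lazy walks to intersect. This agrees with Lemma 2.2, since the correction $\omega\omega'$ is supported on such intersections.

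The table gives orders of magnitude, for fixed $d$ (see Appendix B). The column $\sqrt{Ht_{\rm rel}}$ is a benchmark: it is the factor one would expect from feeding ordinary trajectory averages to an accelerated variance-reduced method.

| sampling | $H$ | $\sqrt{Ht_{\rm rel}}$ | $\Lambda$ |
|---|---|---|---|
| independent, uniform | $T$ | $\sqrt T$ | $\sqrt T$ |
| fixed cyclic order | $T$ | – | $T$ |
| torus, $d=2$ | $T\log T$ | $T\sqrt{\log T}$ | $T$ |
| torus, $d=3$ | $T$ | $T^{5/6}$ | $T^{2/3}$ |
| torus, $d=4$ | $T$ | $T^{3/4}$ | $\sqrt{T\log T}$ |
| torus, $d\ge5$ | $T$ | $T^{1/2+1/d}$ | $\sqrt T$ |

## 3. Incremental Scheme

Call an integer $k\ge0$ *inner* if it is not a multiple of $2^J$. For such $k$, let $q_k$ be the largest power of two dividing $k$, and let $k'\triangleq k-q_k$. Otherwise, let $k'\triangleq k$.

Algorithm 1 obtains its gradient estimate at iteration $k$ by correcting the one from iteration $k'$. Recursive and nested corrections were developed for independent sampling by Nguyen et al. (2017), Fang et al. (2018) and Zhou et al. (2018). The indexing is that of Fenwick (1994).

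> **Algorithm 1: Incremental Scheme**
>
> **Input:** $x_0=\theta_0\in\Theta$. For $k=0,1,\dots$:
>
> 1. If $k$ is not inner, compute $v_k=\nabla\ell(x_k)$ with a sweep.
> 2. Otherwise, draw two new windows $\omega_k,\omega_k'$ of size $\lceil\sqrt{2J}\rceil q_k$ and set
> $$v_k=v_{k'}+\pi\big[(\omega_k+\omega_k'-\omega_k\omega_k')(V(x_k)-V(x_{k'}))\big].$$
> 3. Choose $x_{k+1}\in\arg\min_{x\in\Theta}\ \psi(x)+v_k^\top x+3L\|x-x_k\|_2^2$.

As in Mairal (2013), we assume that the directional derivatives $\nabla f(\theta,\theta'-\theta)$ exist on $\Theta$. Let $\chi(\theta)$ be the smallest $c\ge0$ such that $\nabla f(\theta,\theta'-\theta)\ge-c\|\theta'-\theta\|_2$ for all $\theta'\in\Theta$. For smooth unconstrained problems, $\chi(\theta)=\|\nabla f(\theta)\|_2$.

**Proposition 3.1 (Non-Convex Analysis).** *With surrogates in $\mathcal S_L$, Algorithm 1 satisfies*
$$\sum_{k\ge1}\mathbb E[\chi(x_k)^2]\le264\,L\,(f(\theta_0)-f^\star).$$
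*In particular, $\chi(x_k)\to0$ almost surely. The first $K$ iterations take $O(JH+J^{3/2}\Lambda K)$ expected steps.*

A uniformly chosen iterate among the first $\lceil264L(f(\theta_0)-f^\star)/\varepsilon^2\rceil$ thus has $\mathbb E[\chi^2]\le\varepsilon^2$. Up to logarithms, $\Lambda$ replaces the factor $H$ of Even (2023). On tori of dimension $d\ge3$, it is also polynomially smaller than the average hitting time used by Powell & Lyu (2024). That average can be the smaller quantity when only a few states are hard to reach.

## 4. Accelerated Scheme

We now assume that the surrogates are in $\mathcal S_{L,\rho}$ with $\rho\ge L$. We also assume that $f$ is $\mu$-strongly convex for some $\mu\ge0$, and that it has a minimizer $\theta^\star$ on $\Theta$ with $\|\theta_0-\theta^\star\|_2\le R$.

The errors of Algorithm 1 persist over many iterations, whereas our accelerated analysis needs conditionally unbiased estimates. We therefore give the two windows different roles. The first updates a table $c_k$. The second is drawn afresh at every iteration, and uses this table as a control variate, as in SAGA (Defazio et al., 2014). Their errors still multiply. The remaining variance is absorbed by pulling the query point towards $x_{k'}$, which is a multiscale form of the negative momentum of Allen-Zhu (2017).

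> **Algorithm 2: One Stage**
>
> **Input:** $x_0,z_0\in\Theta$ and $A>0$.
>
> Set $K=\lceil7\sqrt{LA}\rceil$, $a=A/K$ and $W_0=A$. Set $b_k=A/(2J)$ if $k<K$ is inner, and $b_k=0$ otherwise. For $k=0,\dots,K-1$:
>
> 1. If $k$ is not inner, compute $c_k=V(x_k)$ with a sweep. Otherwise, draw a new window $\omega_k$ of size $q_k$ and set
> $$c_k=c_{k'}+\omega_k\,(V(x_k)-V(x_{k'})).$$
> 2. Set $u_k=W_k-\sum_{i:\,i'=k}b_i$, then $W_{k+1}=u_k+b_k+a$, and
> $$y_k=(u_kx_k+b_kx_{k'}+az_k)/W_{k+1}.$$
> 3. Draw a new window $\tilde\omega_k$ of size $J$ and set $v_k=\pi[c_k+\tilde\omega_k(V(y_k)-c_k)]$.
> 4. Set $z_{k+1}=\arg\min_{z\in\Theta}\ \psi(z)+v_k^\top z+\frac1{2a}\|z-z_k\|_2^2$.
> 5. Set $x_{k+1}=y_k+\frac a{W_{k+1}}(z_{k+1}-z_k)$.
>
> **Output:** $(x_K,z_K)$.

**Lemma 4.1 (Progress of One Stage).** *Algorithm 2 keeps its iterates in $\Theta$, takes $O(J(H+\Lambda\sqrt{LA}))$ expected steps, and satisfies*
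$$\mathbb E\Big[2A(f(x_K)-f^\star)+\tfrac12\|z_K-\theta^\star\|_2^2\Big]\le A(f(x_0)-f^\star)+\tfrac12\|z_0-\theta^\star\|_2^2 .$$

The stages are combined by the standard devices of doubling and restarting.

> **Algorithm 3: Accelerated Scheme**
>
> Set $x=\arg\min_\Theta\big(\bar g_0+\frac L2\|\cdot-\theta_0\|_2^2\big)$, $z=\theta_0$ and $A=1/L$. Repeat $S$ times:
>
> - if $\mu A<2$, replace $(x,z)$ by the output of Algorithm 2 on $(x,z,A)$, then double $A$;
> - otherwise, replace $(x,z)$ by the output of Algorithm 2 on $(x,x,A)$.
>
> **Output:** $\hat\theta=x$.

To treat both convex regimes together, we define
$$Q\triangleq\sqrt{\frac L\mu}\,\log\Big(1+\sqrt{\frac{\mu R^2}{\varepsilon}}\Big)\ \text{ if }\mu>0,\qquad Q\triangleq\sqrt{\frac{LR^2}{\varepsilon}}\ \text{ if }\mu=0.$$
The following is our main result.

**Proposition 4.1 (Convex Analysis).** *Let $0<\varepsilon\le LR^2/2$. For a suitable $S$ depending only on $L,\mu,R,\varepsilon$, Algorithm 3 achieves $\mathbb E[f(\hat\theta)-f^\star]\le\varepsilon$, and its expected number of steps is*
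$$O\Big(JH\log\frac{LR^2}{\varepsilon}+J\Lambda Q\Big).$$
*The hidden constant is universal.*

Under the assumptions of MISO, this gives $O(\log T\,(T+\sqrt{TL/\mu})\log(LR^2/\varepsilon))$ steps. The same order holds for the nearest-neighbor walk on a torus of dimension $d\ge5$, although that walk needs about $T^{2/d}$ steps to mix. Like MISO, the scheme stores information for each function: it needs at most $J+1$ tables at any time.

## 5. Lower Bound

We consider all randomized methods that run for $N$ steps and return a point of $\Theta$. At each step, they may adaptively request up to $B$ surrogates, where $B$ is any finite number independent of the dimension. They may know $P$ and the whole index sequence in advance, and their computations are unrestricted.

**Proposition 5.1 (Lower Bound for Every Chain).** *Fix $P$, $L,R,\varepsilon>0$ and $\mu\ge0$. Suppose that a method achieves $f(\hat\theta)-f^\star\le\varepsilon$ with probability at least $3/4$, for every initial state, every dimension, and every problem satisfying the assumptions of Section 4. Then, for a universal $c>0$,*
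$$N\ge c\Big(H+\frac{\Lambda Q}{\sqrt J}\Big).$$
*This remains true if the surrogates are required to be majorant.*

Algorithm 3 becomes such a method when it is run for accuracy $\varepsilon/8$ and interrupted at eight times the bound on its expected cost. The coefficient of $Q$ is therefore determined for each chain within a factor $O(J^{3/2})$. The additive term is determined within a factor $O(J\log(LR^2/\varepsilon))$.

The proof splits the quadratic function of Nesterov (2004) between two groups of states, as in distributed lower bounds (Arjevani & Shamir, 2015; Scaman et al., 2017) and in the hitting-time bounds of Even (2023). Randomized methods are handled with the random rotations and flat regions of Woodworth & Srebro (2016). Our addition is to take the two groups to be level sets of a hitting time, which is how $\Lambda$ appears.

## 6. Conclusion

We have extended the convex guarantee of MISO to all irreducible Markov chains, with an accelerated rate that is optimal for each chain up to logarithms. The main tool is an estimator whose error is the product of the errors of two trajectories.

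Three questions remain. We do not know whether the logarithmic gaps can be closed, or whether one surrogate per step suffices. We also have no chain-by-chain lower bound for non-convex problems, although Peng et al. (2026) show that the factor $\sqrt T$ is necessary there when indices can be chosen freely.

---

# Supplementary Material

**Outline.** Appendix A recalls standard facts. Appendix B establishes auxiliary results on hitting times and binary indices. Appendix C proves the statements of the paper.

## A. Mathematical Background

**Smooth convex functions.** If $\varphi$ is convex with an $M$-Lipschitz gradient on $\mathbb R^p$, then (Nesterov, 2004, Theorem 2.1.5)
$$\tfrac1{2M}\|\nabla\varphi(x)-\nabla\varphi(y)\|_2^2\le\varphi(x)-\varphi(y)-\nabla\varphi(y)^\top(x-y)\le\tfrac M2\|x-y\|_2^2 .$$
Let $D(x,y)\triangleq\ell(x)-\ell(y)-\nabla\ell(y)^\top(x-y)$. Applying the left inequality to each $\ell^t$ gives
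$$\|V(x)-V(y)\|_\pi^2\le4L\,D(x,y).\tag{1}$$

**Schur's test.** For a symmetric kernel $\Gamma$, the inequality $2|v(s)^\top v(t)|\le\|v(s)\|_2^2+\|v(t)\|_2^2$ yields
$$\sum_{s,t}\pi_s\pi_t\Gamma(s,t)\,v(s)^\top v(t)\le\|v\|_\pi^2\,\max_s\sum_t\pi_t|\Gamma(s,t)|.\tag{2}$$

**The fundamental matrix.** Let $\Pi$ be the matrix with all rows equal to $\pi$. By irreducibility, $G\triangleq(I-P+\Pi)^{-1}-\Pi$ is well defined. It commutes with $P$, and satisfies $(I-P)G=I-\Pi$ and $\Pi G=G\Pi=0$. Hence, for $0\le i\le l$,
$$\sum_{d=i}^{l-1}(P^d-\Pi)=(P^i-P^l)G.\tag{3}$$
For a matrix $X$, we write $[X](s,t)\triangleq X_{st}/\pi_t$, and we set $Z\triangleq[G]$. The corresponding kernel for $P^*$ is the transpose of $Z$. By Jensen's inequality, $P$ and $P^*$ are contractions for $\|\cdot\|_\pi$.

## B. Useful Mathematical Results

**Lemma B.1 (Hitting Times).**

1. *$\tau(t,s)=Z(s,s)-Z(t,s)$, and $\tau^*(t,s)=Z(s,s)-Z(s,t)\le2H$.*
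2. *For all $l\ge0$, every row and column of $[P^lG]$ has $\|\cdot\|_\pi$-norm at most $\Lambda$.*
3. *$\frac12\sqrt{T-1}\le\Lambda\le H\le2^{J+1}\Lambda$.*
4. *A sweep takes $O(JH)$ expected steps.*

*Proof.*

**First point.** We have $(I-P)Z(\cdot,s)=\mathbf 1_{\{s\}}/\pi_s-1$. The function $\eta=Z(s,s)-Z(\cdot,s)$ therefore vanishes at $s$ and satisfies $\eta=1+P\eta$ elsewhere. These equations characterize $\tau(\cdot,s)$. The same argument applies to $P^*$. The two formulas give $\tau^*(t,s)+\tau^*(s,t)=\tau(t,s)+\tau(s,t)\le2H$.

**Second point.** The rows and columns of $Z$ have zero mean under $\pi$. By the first point, the largest of their norms is exactly $\Lambda$. We conclude with $[P^lG](\cdot,s)=P^lZ(\cdot,s)$ and $[GP^l](s,\cdot)=(P^*)^lZ(s,\cdot)$.

**Third point.** If $\pi_s=\pi_{\min}$, then $\sqrt{T-1}\le\|(I-P)Z(\cdot,s)\|_\pi\le2\Lambda$. A variable with values in $[0,2H]$ has standard deviation at most $H$. Finally, $|Z|\le\Lambda/\sqrt{\pi_{\min}}$ gives $H\le2\Lambda/\sqrt{\pi_{\min}}\le2^{J+1}\Lambda$.

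**Fourth point.** By Markov's inequality, a block of $\lceil2H\rceil+1$ steps visits a given state with probability at least $1/2$, whatever the past. After $J+i$ blocks, some state remains unvisited with probability at most $T2^{-J-i}\le2^{-i}$. ∎

**The examples of Section 2.2.** For a reversible chain, let $(\phi_i)$ be an orthonormal eigenbasis of $L^2(\pi)$. Then
$$\|Z(\cdot,s)\|_\pi^2=\sum_{i\ge2}\frac{\phi_i(s)^2}{(1-\lambda_i)^2}\le t_{\rm rel}Z(s,s)=t_{\rm rel}\,\pi[\tau(\cdot,s)]\le t_{\rm rel}H.$$
Under transitivity, the left side does not depend on $s$, and averaging over $s$ gives $\Lambda^2=\sum_{i\ge2}(1-\lambda_i)^{-2}$.

On the torus $(\mathbb Z/n\mathbb Z)^d$, the numbers $1-\lambda$ are of order $\|k\|_2^2/n^2$, for integer vectors $k\in(-n/2,n/2]^d$. Thus $t_{\rm rel}\asymp n^2$ and $\Lambda^2\asymp n^4\sum_{k\ne0}\|k\|_2^{-4}$, which gives the stated orders. Those of $H$ are classical (Levin & Peres, 2017, Chapter 10).

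For independent uniform sampling, $\tau(t,s)=T\mathbf 1_{t\neq s}$. For the cyclic order, $\tau(\cdot,s)$ and $\tau^*(\cdot,s)$ take each value in $\{0,\dots,T-1\}$ once.

**Lemma B.2 (Binary Indices).** *Let $\mathcal I(k)$ be the set of inner integers among $k,k',(k')',\dots$*

1. *An inner integer $i$ belongs to at most $q_i$ of the sets $\mathcal I(k)$.*
2. *Every integer lies in at most $J$ of the intervals $[i',i]$ with $i$ inner.*
3. *The sum of $q_i$ over inner $i<K$ is at most $JK$.*

*Proof.* For inner $k$, the map $k\mapsto k'$ erases the lowest nonzero binary digit. So $i\in\mathcal I(k)$ implies $i\le k<i+q_i$, which proves the first point.

For each $j\in\{0,\dots,J-1\}$, the intervals with $q_i=2^j$ have the form $[2l\cdot2^j,(2l+1)2^j]$. They are disjoint, and at most $K/2^j$ of them have $i<K$. This proves the other two points. ∎

## C. Proofs of Lemmas and Propositions

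### C.1. Proof of Lemma 2.1

Let $h_0^t\triangleq g_0^t-f^t$, so that $\ell^t=\frac L2\|\cdot\|_2^2-h_0^t$. Since $\nabla h_0^t$ is $L$-Lipschitz, $\nabla\ell^t$ is monotone and $2L$-Lipschitz.

If $g=f^t+h$ is in $\mathcal S_L(f^t,\kappa)$, then $g-g_0^t=h-h_0^t$ is differentiable, and its gradient at $\kappa$ is $-\nabla h_0^t(\kappa)$. The remaining claims follow from the definitions. ∎

### C.2. Proof of Lemma 2.2

**Obtaining a stationary state.** We use the splitting technique of Nummelin (1978). Let $U\triangleq\frac1r\sum_{d<r}P^d$. By (3) and Lemma B.1, the rows and columns of $[U-\Pi]$ have norm at most $2\Lambda/r\le1/2$. Since $U^2-\Pi=(U-\Pi)^2$, the Cauchy-Schwarz inequality gives
$$\big|[U^2](s,t)-1\big|=\Big|\sum_{s_1}\pi_{s_1}[U-\Pi](s,s_1)\,[U-\Pi](s_1,t)\Big|\le\tfrac14 .$$

Make one transition, and then repeat the following trial until it is accepted. From the current state $s$, make $d_1+d_2$ transitions, where $d_1,d_2$ are independent and uniform on $\{0,\dots,r-1\}$. On arriving at $t$, accept with probability $3/(4[U^2](s,t))\le1$.

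Whatever the past, a trial ends at $t$ and is accepted with probability $\frac34\pi_t$. The accepted state thus has law $\pi$, independently of everything before the procedure. We start the window there and apply the strong Markov property. The expected cost is at most $1+\frac43(2r-2)+qr\le4qr$.

**Covariance of a window.** Let $w=qr$ and $C(s,t)\triangleq\operatorname{Cov}(\omega(s),\omega(t))$. Grouping pairs of times by their difference and using (3), we obtain
$$\begin{aligned}w^2C(s,t)&=\sum_{d=0}^{w-1}(w-d)[P^d-\Pi](s,t)+\sum_{d=1}^{w-1}(w-d)[P^d-\Pi](t,s)\\&=\sum_{l=1}^w\Big([(I-P^l)G](s,t)+[(P-P^l)G](t,s)\Big).\end{aligned}$$
By Lemma B.1, $\|C(s,\cdot)\|_\pi\le4\Lambda/w\le1/q$ for every $s$.

**Variance bounds.** The first expectation in the lemma is the left side of (2) with $\Gamma=C$, and $\sum_t\pi_t|C(s,t)|\le1/q$.

By independence, the second is the left side of (2) with $\Gamma(s,t)=C(s,t)C'(s,t)$, where $C'$ is the covariance of $\omega'$. The Cauchy-Schwarz inequality gives $\sum_t\pi_t|\Gamma(s,t)|\le1/(qq')$. ∎

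*Remark.* The entries of $P$ are used only in the acceptance test. After $i$ trials without any test, the state is within total variation distance $4^{-i}$ of $\pi$. A run with $n$ windows obtained in this way can be coupled with the exact one so that their iterates agree with probability at least $1-n4^{-i}$. This variant needs only $\pi$ and an upper bound on $\Lambda$.

### C.3. Proof of Proposition 3.1

Write $\delta_k\triangleq x_{k+1}-x_k$, $\xi_k\triangleq v_k-\nabla\ell(x_k)$ and $\Delta_k\triangleq V(x_k)-V(x_{k'})$. Since $\psi\ge f^\star-\ell$ on $\Theta$ and $\nabla\ell$ is $2L$-Lipschitz, each subproblem is coercive and has a solution.

**Accumulated error.** Unrolling the recursion gives
$$\xi_k=-\sum_{i\in\mathcal I(k)}\pi[(\omega_i-1)(\omega_i'-1)\Delta_i].$$
Each term has zero mean given the iterations before $i$, so the terms are orthogonal. Moreover, $\|\Delta_i\|_\pi^2\le4L^2q_i\sum_{i'\le l<i}\|\delta_l\|_2^2$. Lemmas 2.2 and B.2 yield
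$$\sum_{k<K}\mathbb E\|\xi_k\|_2^2\le\sum_{\text{inner }i<K}q_i\,\frac{\mathbb E\|\Delta_i\|_\pi^2}{2Jq_i^2}\le2L^2\sum_{k<K}\mathbb E\|\delta_k\|_2^2.\tag{4}$$

**Descent.** We compare $x_{k+1}$ with $x_k$ in the subproblem, and use the smoothness of $\ell$:
$$f(x_{k+1})\le f(x_k)-2L\|\delta_k\|_2^2-\xi_k^\top\delta_k\le f(x_k)-L\|\delta_k\|_2^2+\frac{\|\xi_k\|_2^2}{4L}.$$
Summing and applying (4) gives $\sum_{k<K}\mathbb E\|\delta_k\|_2^2\le2(f(\theta_0)-f^\star)/L$.

**Stationarity.** The objective of the subproblem has non-negative derivatives at $x_{k+1}$ in all feasible directions. Subtracting it from $f$ leaves a smooth function, whose gradient at $x_{k+1}$ is $\nabla\ell(x_{k+1})-v_k-6L\delta_k$. Hence $\chi(x_{k+1})\le\|\xi_k\|_2+8L\|\delta_k\|_2$, and
$$\sum_{k<K}\mathbb E[\chi(x_{k+1})^2]\le(4+128)L^2\sum_{k<K}\mathbb E\|\delta_k\|_2^2\le264L(f(\theta_0)-f^\star).$$
Letting $K\to\infty$ proves the bound, and shows that $\sum_k\chi(x_k)^2$ is almost surely finite.

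**Cost.** There are $O(1+K2^{-J})$ sweeps, which cost $O(JH+J\Lambda K)$ by Lemma B.1. The windows have total size $O(J^{3/2}K)$ by Lemma B.2. Finally, $r=O(\Lambda)$ because $\Lambda\ge1/2$. ∎

### C.4. Proof of Lemma 4.1

**The weights.** By induction on $k$ and Lemma B.2,
$$u_k=A+ka-\sum_{i:\ i'\le k\le i}b_i\ \ge\ \frac A2,\qquad W_K=A+Ka=2A.$$
So $y_k$ and $x_{k+1}=(u_kx_k+b_kx_{k'}+az_{k+1})/W_{k+1}$ are convex combinations of points of $\Theta$. We also have $a^2\le A/(49L)$, and thus $La^2/W_{k+1}\le1/4$.

**One iteration.** Let $F\triangleq f-f^\star$, $\xi_k\triangleq v_k-\nabla\ell(y_k)$, $\delta_k\triangleq z_{k+1}-z_k$ and $d_k\triangleq\frac12\|z_k-\theta^\star\|_2^2$. Define also
$$E_k\triangleq u_kD(x_k,y_k)+b_kD(x_{k'},y_k).$$
The smoothness of $\ell$ and the convexity of $\psi$ give
$$\begin{aligned}W_{k+1}f(x_{k+1})\le{}&u_kf(x_k)+b_kf(x_{k'})-E_k+\tfrac14\|\delta_k\|_2^2\\&+a\big(\ell(y_k)+\nabla\ell(y_k)^\top(z_{k+1}-y_k)+\psi(z_{k+1})\big).\end{aligned}$$
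The subproblem defining $z_{k+1}$ is $(1/a)$-strongly convex, so
$$a\psi(z_{k+1})+av_k^\top(z_{k+1}-\theta^\star)\le a\psi(\theta^\star)+d_k-d_{k+1}-\tfrac12\|\delta_k\|_2^2 .$$
We combine these two inequalities with $\ell(y_k)+\nabla\ell(y_k)^\top(\theta^\star-y_k)\le\ell(\theta^\star)$ and $-a\xi_k^\top\delta_k\le a^2\|\xi_k\|_2^2+\frac14\|\delta_k\|_2^2$. This yields
$$W_{k+1}F(x_{k+1})+d_{k+1}\le u_kF(x_k)+b_kF(x_{k'})+d_k-E_k+a^2\|\xi_k\|_2^2-a\xi_k^\top(z_k-\theta^\star).$$

The last term has zero mean, because $\xi_k=\pi[(\tilde\omega_k-1)(V(y_k)-c_k)]$ and $\tilde\omega_k$ is independent of $(y_k,c_k,z_k)$. By the definition of $u_k$,
$$\sum_{k<K}\big(u_kF(x_k)+b_kF(x_{k'})\big)=\sum_{k<K}W_kF(x_k).$$
Summing over $k$, we therefore obtain
$$\mathbb E[2AF(x_K)+d_K]\le AF(x_0)+d_0+\sum_{k<K}\mathbb E\big[a^2\|\xi_k\|_2^2-E_k\big].\tag{5}$$

**Accumulated variance.** Let $\Delta_i\triangleq V(x_i)-V(x_{i'})$. The table satisfies $c_k-V(x_k)=\sum_{i\in\mathcal I(k)}(\omega_i-1)\Delta_i$. Consequently,
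$$\xi_k=\pi[(\tilde\omega_k-1)(V(y_k)-V(x_k))]-\sum_{i\in\mathcal I(k)}\zeta_{k,i},\qquad \zeta_{k,i}\triangleq\pi[(\tilde\omega_k-1)(\omega_i-1)\Delta_i].$$

The windows are mutually independent, and $\Delta_i$ depends only on those drawn before iteration $i$. This has two consequences.

- For $i\le k$, the variables $\tilde\omega_k$, $\omega_i$ and $\Delta_i$ are independent. Lemma 2.2 gives $\mathbb E\|\zeta_{k,i}\|_2^2\le\mathbb E\|\Delta_i\|_\pi^2/(Jq_i)$.
- For $i<l\le k$, the window $\omega_l$ is independent of $(\tilde\omega_k,\omega_i,\Delta_i,\Delta_l)$. Hence $\mathbb E[\zeta_{k,i}^\top\zeta_{k,l}]=0$.

We bound the first term of $\xi_k$ with Lemma 2.2, and recall that each $i$ lies in at most $q_i$ sets $\mathcal I(k)$:
$$\sum_{k<K}\mathbb E\|\xi_k\|_2^2\le\frac2J\sum_{k<K}\mathbb E\|V(y_k)-V(x_k)\|_\pi^2+\frac2J\sum_{\text{inner }k<K}\mathbb E\|\Delta_k\|_\pi^2 .$$
By (1), we have $\|V(y_k)-V(x_k)\|_\pi^2\le4LD(x_k,y_k)$ and $\|\Delta_k\|_\pi^2\le8L(D(x_k,y_k)+D(x_{k'},y_k))$. Thus
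$$a^2\sum_{k<K}\mathbb E\|\xi_k\|_2^2\le\frac{24La^2}J\sum_{k<K}\mathbb E\big[D(x_k,y_k)+\mathbf 1_{k\text{ inner}}D(x_{k'},y_k)\big]\le\sum_{k<K}\mathbb E[E_k],$$
where the last inequality uses $24La^2/J\le A/(2J)\le u_k$. The sum in (5) is therefore non-positive.

**Cost.** There are at most $1+K2^{-J}$ sweeps, and the windows have total size at most $2JK$. By Lemmas 2.2 and B.1, the expected cost is $O(JH+J\Lambda K)$. We conclude with $K\le1+7\sqrt{LA}$ and $\Lambda\le H$. ∎

### C.5. Proof of Proposition 4.1

**Convergence rate.** Since $|\bar g_0-f|\le\frac L2\|\cdot-\theta_0\|_2^2$, the initial point $x$ satisfies $f(x)-f^\star\le LR^2$.

Let $A_s$ be the value of $A$ after $s$ stages. Let $s_0$ be the first $s$ with $\mu A_s\ge2$, with $s_0=\infty$ if $\mu=0$. For $s\le s_0$, we have $A_s=2^s/L$, and repeated use of Lemma 4.1 bounds the expected error after $s$ stages by
$$\varepsilon_s\triangleq\frac{3R^2}{2A_s}.$$

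Each later stage starts with $z_0=x_0$. Strong convexity then gives $\frac12\|z_0-\theta^\star\|_2^2\le\frac1\mu(f(x_0)-f^\star)\le\frac A2(f(x_0)-f^\star)$. By Lemma 4.1, the expected error after $s>s_0$ stages is at most $\varepsilon_s\triangleq(3/4)^{s-s_0}\varepsilon_{s_0}$.

We take for $S$ the first $s$ with $\varepsilon_s\le\varepsilon$. Then $S=O(\log(LR^2/\varepsilon))$.

**Cost.** The expected cost is $O(JHS+J\Lambda\sum_{s<S}\sqrt{LA_s})$.

For $s<\min(S,s_0)$, the numbers $A_s$ grow geometrically and stay below $\min(2/\mu,\,3R^2/(2\varepsilon))$. Their contribution to the sum is $O(Q)$.

If $S>s_0$, then $\varepsilon<\varepsilon_{s_0}\le\frac34\mu R^2$. There are then $O(\log(1+\sqrt{\mu R^2/\varepsilon}))$ further stages, each with $\sqrt{LA_s}\le1+2\sqrt{L/\mu}$. They contribute $O(S+Q)$. Since $\Lambda\le H$, the result follows. ∎

### C.6. Proof of Proposition 5.1

We may assume that $\mu R^2\ge25\varepsilon$. Otherwise, we raise $\mu$ to $25\varepsilon/R^2$, which shrinks the class of problems and changes $Q$ by a bounded factor.

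Our instances have $\theta_0=0$, $\Theta=\{\theta:\|\theta\|_2\le R\}$ and $f^t=\varphi^t+\frac\mu2\|\cdot\|_2^2$, where $\varphi^t$ is convex with an $L$-Lipschitz gradient. A request at $\kappa$ returns
$$\theta\mapsto\varphi^t(\kappa)+\nabla\varphi^t(\kappa)^\top(\theta-\kappa)+\tfrac L2\|\theta-\kappa\|_2^2+\tfrac\mu2\|\theta\|_2^2 .$$
This is a majorant surrogate in $\mathcal S_{L,L+\mu}(f^t,\kappa)$. It reveals only $\varphi^t(\kappa)$ and $\nabla\varphi^t(\kappa)$.

**The term $H$.** Choose $t,s$ with $\tau(t,s)=H$, and start the chain at $t$. If $\beta$ is the probability that $s$ is missed during the $N$ steps, the Markov property gives $H\le N+\beta H$.

Take $p=1$ and $\varphi^s(\theta)=\pm\mu R\theta/\pi_s$, and let the other functions $\varphi^{\,\cdot}$ vanish. The error at $\theta$ is $\frac\mu2(\theta\pm R)^2$. When $s$ is missed, the output does not depend on the sign. So for one of the signs, the error is at least $\mu R^2/2>\varepsilon$ with probability at least $\beta/2$. This forces $\beta\le1/2$, and therefore
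$$N\ge H/2.\tag{6}$$

**Two groups of states.** Let $\eta$ be a function $\tau(\cdot,s)$ or $\tau^*(\cdot,s)$ with variance $\Lambda^2$, and let $\bar\eta$ be a median of $\eta$ under $\pi$. One of the functions $(\eta-\bar\eta)_+$ and $(\bar\eta-\eta)_+$, which we call $Y$, satisfies $\pi[Y^2]\ge\Lambda^2/2$.

Choose $\gamma>0$ maximizing $\gamma^2\pi(Y\ge\gamma)$, and put $\alpha\triangleq\pi(Y\ge\gamma)$. Then $Y^2\le\alpha\gamma^2/\pi_{\min}$, and
$$\frac{\Lambda^2}2\le\int_0^{\alpha\gamma^2/\pi_{\min}}\min\Big(1,\frac{\alpha\gamma^2}x\Big)dx=\alpha\gamma^2\Big(1+\log\frac1{\pi_{\min}}\Big)\le2J\alpha\gamma^2.\tag{7}$$
Define $\mathcal T_1\triangleq\{Y\ge\gamma\}$ and $\mathcal T_0\triangleq\{Y=0\}$. We have $\pi(\mathcal T_1)=\alpha\le\frac12\le\pi(\mathcal T_0)$ and $\gamma\le2H$. The values of $\eta$ on one group, called the upper group, exceed its values on the other by at least $\gamma$.

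**Counting alternations.** Start the chain from $\pi$. Let $X_0=0$. Let $X_n=X_{n-1}+1$ if $\hat t_n\in\mathcal T_{(X_{n-1}+1)\bmod2}$, and $X_n=X_{n-1}$ otherwise.

Read the trajectory forwards if $\eta$ comes from $\tau$, and backwards if it comes from $\tau^*$. This gives a Markov chain $t_1,\dots,t_N$ with matrix $P$ or $P^*$, respectively. By the equations characterizing hitting times,
$$\mathbb E[\eta(t_{n+1})-\eta(t_n)\mid t_1,\dots,t_n]\ge-1.$$

Let $I_n=1$ if the latest visit of $t_1,\dots,t_n$ to $\mathcal T_0\cup\mathcal T_1$ exists and is in the upper group, and let $I_n=0$ otherwise. Let $M$ be the number of completed passages from the upper group to the lower one. Then
$$\sum_{n<N}I_n\big(\eta(t_{n+1})-\eta(t_n)\big)\le-\gamma M+2H,$$
and the left side has expectation at least $-N$. Whichever way the trajectory is read, $X_N\le2M+2$. Using $\gamma\le2H$ and (6), we get
$$\mathbb E[X_N]\le\frac{2N+8H}\gamma\le\frac{18N}\gamma .$$
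Put $j\triangleq\lceil36N/\gamma\rceil$. Since $\gamma\le4N$,
$$\mathbb P(X_N\le j)\ge\tfrac12\qquad\text{and}\qquad j\le40N/\gamma.\tag{8}$$

**The hard functions.** Let $e_1,\dots,e_{2j}$ be a uniformly random orthonormal family in $\mathbb R^p$, independent of the chain. Write $\sigma_i(\theta)\triangleq e_i^\top\theta$ for $i\ge1$, and let $\sigma_0>0$ be a constant. For $\delta\ge0$, $\iota\in\{0,1\}$ and $t\in\mathcal T_\iota$, define
$$\varphi^t\triangleq\frac{\alpha L}{4\pi(\mathcal T_\iota)}\sum_{\substack{1\le i\le2j\\ i\equiv\iota\ (\mathrm{mod}\ 2)}}(\sigma_{i-1}-\sigma_i-2\delta)_+^2 .$$
For the other states, let $\varphi^t\triangleq0$. Terms of equal parity involve orthogonal directions, so each $\varphi^t$ is convex with an $L$-Lipschitz gradient. The objective is
$$f_\delta=\frac{\alpha L}4\sum_{i=1}^{2j}(\sigma_{i-1}-\sigma_i-2\delta)_+^2+\frac\mu2\|\cdot\|_2^2 .$$

Define $\vartheta>0$ by $\cosh\vartheta=1+\mu/(\alpha L)$, so that $\vartheta^2\le2\mu/(\alpha L)$. Let
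$$\bar\sigma_i\triangleq\sigma_0\,\frac{\cosh((2j+\frac12-i)\vartheta)}{\cosh((2j+\frac12)\vartheta)}.$$
This sequence decreases on $\{0,\dots,2j\}$, with $\bar\sigma_0=\sigma_0$ and $\bar\sigma_{2j+1}=\bar\sigma_{2j}$. It also solves
$$\tfrac{\alpha L}2(2\bar\sigma_i-\bar\sigma_{i-1}-\bar\sigma_{i+1})+\mu\bar\sigma_i=0\qquad(1\le i\le2j).$$
Hence $\theta^\circ\triangleq\sum_{i=1}^{2j}\bar\sigma_ie_i$ minimizes $f_0$. We choose $\sigma_0$ so that $\|\theta^\circ\|_2=R$.

Since $\bar\sigma_{i+j}\ge e^{-j\vartheta}\bar\sigma_i$ and $\sum_{i=1}^j\bar\sigma_i^2\ge R^2/2$, we have $\sum_{i=j+1}^{2j}\bar\sigma_i^2\ge\frac12e^{-2j\vartheta}R^2$.

On $\Theta$, we have $f_\delta\le f_0\le f_\delta+C_0\delta$, where $C_0$ depends neither on $p$ nor on the family $(e_i)$. So if $\theta\in\Theta$ satisfies $|\sigma_i(\theta)|\le\delta$ for all $i>j$, the strong convexity of $f_0$ gives
$$f_\delta(\theta)-\min_\Theta f_\delta\ge\frac\mu2\sum_{i=j+1}^{2j}(\bar\sigma_i-\delta)_+^2-C_0\delta>\frac{\mu R^2}5e^{-2j\vartheta},\tag{9}$$
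provided that $\delta>0$ is small enough. We fix such a $\delta$, independently of $p$.

**Information available to the method.** Condition on the trajectory and on the random bits of the method. Consider an auxiliary run in which the answers at step $n$ omit all terms with $i>X_n$. In that run, each point requested at step $n$ is a function of $(e_i)_{i\le X_n}$, and the output is a function of $(e_i)_{i\le X_N}$.

Given these vectors, each later $e_i$ is uniform on the unit sphere of their orthogonal complement. For such a point $\kappa\in\Theta$, Chebyshev's inequality gives
$$\mathbb P(|e_i^\top\kappa|>\delta)\le\frac{R^2}{\delta^2(p-2j)}.$$
There are at most $2j(BN+1)$ events of this kind. For $p$ large enough, none of them occurs with probability at least $7/8$.

In that case, the auxiliary run coincides with the true one, by induction on the requests. Indeed, if $\hat t_n\in\mathcal T_\iota$, then $X_n\equiv\iota\pmod2$. Every omitted term of $\varphi^{\hat t_n}$ therefore has $i\ge X_n+2$. Both of its coordinates are at most $\delta$ in absolute value, so its value and its gradient vanish at the requested point.

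**Conclusion.** By (8), the output satisfies (9) with probability at least $3/8$. By averaging, the same holds for some fixed family $(e_i)$ and some initial state. The assumed guarantee then forces $\frac15\mu R^2e^{-2j\vartheta}<\varepsilon$. Using (8), the bound on $\vartheta$, and (7), we obtain
$$N\ge\frac{\gamma j}{40}\ge\frac\gamma{80}\sqrt{\frac{\alpha L}{2\mu}}\,\log\frac{\mu R^2}{5\varepsilon}\ge\frac{\Lambda}{230\sqrt J}\sqrt{\frac L\mu}\,\log\frac{\mu R^2}{5\varepsilon}.$$
Since $\mu R^2\ge25\varepsilon$, the right side is at least a universal constant times $\Lambda Q/\sqrt J$. Combining this with (6) completes the proof. ∎
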